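# A Short Proof of Utility Optimality for Networks with Heterogeneous Traffic Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Sinha and Modiano that the UMW+ policy keeps a wireless network rate stable and comes within $O(1/V)$ of the optimal utility, for any mix of unicast, broadcast, multicast and anycast traffic. We give a short, self-contained proof, made of a count of link tolls, a telescoping sum, and a slot-by-slot comparison of the physical and virtual queues. It needs no optimal stationary policy and no strong duality, and its stability part uses no probability. We also correct the scope of the rate $O(1/V)$, which was stated for all stationary ergodic link states. We prove this rate for i.i.d. and finite-state Markov link states. For general ergodic states we show that the utility gap tends to zero, but need not be $O(1/V)$.

## I. Introduction

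A network that is offered more traffic than it can carry must decide what to admit, how to route it, and which links to activate. Network Utility Maximization (NUM) asks for decisions that maximize a concave function of the delivered rates while keeping the queues stable. Building on their Universal Max-Weight policy [2], Sinha and Modiano [1] proposed a policy for this problem, called UMW+, that handles unicast, broadcast, multicast and anycast flows together. Their main theorem says that its virtual queues are rate stable and that its utility is within $O(1/V)$ of the optimum, where $V$ is a parameter of the policy. A second theorem carries stability over to the physical queues.

The NUM formulation goes back to Kelly, Maulloo and Tan [3], and the quadratic drift method to Tassiulas and Ephremides [4] and Neely [5]. The drift computation is brief. The length of the known proofs comes from three supporting steps.

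The first step is the comparison with the optimum. In [1] it rests on the existence of a near-optimal stationary randomized policy [5, Thm. 4.5]. Huang and Neely [6], whose argument is the closest to ours, use the dual function instead, but they relate it to the optimum through a convexified program, Carathéodory's theorem and strong duality. The second step passes from expected drift to almost sure stability. Here [1] assumes that the relevant limit exists, and a probabilistic theorem such as [7, Thm. 3] can remove that assumption. The third step is the stability of the physical queues. It is quoted from [2], which derives a load condition on all time intervals from the Skorokhod map and then extends an argument of Gamarnik [8].

This paper replaces all three steps. Its contributions are as follows.

- We bound the utility of an arbitrary policy directly, by charging a toll on each link (Lemma 1). No comparison policy or static program is constructed.
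- We read both parts of the main theorem off one sample-path inequality (Theorem 1). Stability follows by discarding nonnegative terms, for every sequence of link states.
- We bound the physical queues by an inequality that is checked one slot at a time (Lemma 2).
- We show that the rate $O(1/V)$ is false for general stationary ergodic link states, the model stated in [1]. The proof in [1] averages over the current link state as if it were independent of the queues, which is justified for i.i.d. states. We prove the rate under a condition covering i.i.d. and finite-state Markov states, and prove that the gap vanishes in all ergodic cases (Theorem 3).

Several ideas are borrowed. The use of the dual function in the drift comes from [6] and from stochastic subgradient analyses such as [9]. The toll count is the easy half of the length criterion for multicommodity flows [10], [11], applied here to a dynamic policy. Sample-path queue bounds of order $\sqrt T$ appear in [12], [13]. Induction on the hop count follows [8], [2].

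Section II sets out the model. Sections III and IV contain the whole proof for the virtual and physical networks. Section V treats link states with memory, and Section VI concludes.

## II. System Model and Problem Formulation

### A. System Model

*Network Model:* The network has $n$ nodes and $m$ links. Slots are numbered $t=0,1,\dots$, and all queues start empty. The ON/OFF link states $\sigma(t)\in\{0,1\}^m$ form a stationary ergodic process with marginal law $\nu$.

*Interference Model:* In each slot an activation vector $\mu(t)$ is chosen from a fixed nonempty set $\mathcal M\subseteq\{0,1\}^m$. Link $e$, of capacity $c_e$, can then send up to $s_e(t)=c_e\mu_e(t)\sigma_e(t)$ units of traffic.

*Traffic and Utility Model:* Each class $k$ in a finite set $\mathcal K$ has a nonempty set $\mathcal T^k$ of routes. A route is a tree rooted at the source: a path for unicast or anycast, a spanning tree for broadcast, and a Steiner tree for multicast. Traffic is divisible, since the admission rule of [1] returns real amounts. Each utility $U_k:\mathbb R_+\to\mathbb R_+$ is continuous, nondecreasing and concave. We write $U(x)=\sum_kU_k(x_k)$.

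### B. Admissible Policies

In slot $t$ a policy admits an amount $A_k(t)\in[0,A_{\max}]$ of each class, chooses $\mu(t)\in\mathcal M$, and forwards traffic, copying it where routes branch. A unit of class $k$ is *delivered* once it has crossed every link of some route in $\mathcal T^k$. Let $R_k(T)$ be the amount of class $k$ delivered before slot $T$. Let $Q_e(T)$ be the amount waiting at link $e$ at the start of that slot.

We use the Euclidean norm and the constants
$$\alpha=|\mathcal K|A_{\max},\qquad B=\sum_e\max(\alpha,c_e)^2,\qquad U_{\max}=\sum_kU_k(A_{\max}).$$

### C. The NUM Problem

A policy is *feasible* if, almost surely, the rate vector $r=\lim_T R(T)/T$ exists and the queues are *rate stable*, meaning $\sum_eQ_e(T)/T\to0$. The optimal utility $U^*$ is the supremum of $\mathbb E\,U(r)$ over feasible policies.

The *utility achieved* by a policy is $\liminf_T\mathbb E\,U(R(T)/T)$. By bounded convergence, this equals $\mathbb E\,U(r)$ whenever $r$ exists. As in [1], convergence of the rates under UMW+ is not part of what is proved.

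## III. Analysis of the Virtual Network

### A. The UMW+ Policy

For a vector of link weights $q\in\mathbb R_+^m$ and a link state $\omega$, define
$$C_k(q)=\min_{\Gamma\in\mathcal T^k}\sum_{e\in\Gamma}q_e,\qquad W(q,\omega)=\max_{\mu\in\mathcal M}\sum_eq_ec_e\mu_e\omega_e .$$
Fix $V>0$ and put
$$G(q)=\max_{x\in[0,A_{\max}]^{\mathcal K}}\Big(VU(x)-\sum_kx_kC_k(q)\Big),\qquad \overline W(q)=\sum_\omega\nu(\omega)W(q,\omega).$$
Clearly $W\ge0$, and the choice $x=0$ shows that $G\ge0$.

> **The UMW+ policy [1].** Maintain a vector of virtual queues $\tilde Q(t)$. In slot $t$:
>
> 1. **Routing.** Assign to new class-$k$ traffic a route $\Gamma_k(t)$ attaining $C_k(\tilde Q(t))$.
> 2. **Admission Control.** Admit a vector $A(t)$ attaining $G(\tilde Q(t))$. This maximization separates over the classes.
> 3. **Link Scheduling.** Activate a vector $\mu(t)$ attaining $W(\tilde Q(t),\sigma(t))$.

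The virtual queues evolve as
$$\tilde Q(t+1)=\big(\tilde Q(t)+a(t)-s(t)\big)^+,\qquad a_e(t)=\sum_{k:\,e\in\Gamma_k(t)}A_k(t).\tag{1}$$
Ties may be broken by any causal rule. We condition on any independent randomness that the rule uses, so $\tilde Q(t)$ is a function of $\sigma(0),\dots,\sigma(t-1)$.

### B. A Bound on the Optimal Utility

> **Lemma 1.** For every $q\in\mathbb R_+^m$, we have $\;G(q)+\overline W(q)\ge VU^*$.

*Proof.* Run any feasible policy, and charge a toll $q_e$ per unit sent over link $e$. Each delivered unit of class $k$ has paid at least $C_k(q)$, while slot $t$ collects at most $W(q,\sigma(t))$. Hence
$$\sum_kR_k(T)\,C_k(q)\le\sum_{t<T}W(q,\sigma(t)).$$
Divide by $T$. The ergodic theorem gives $\sum_kr_kC_k(q)\le\overline W(q)$ almost surely. Taking $x=r$ in the definition of $G$ then gives $G(q)\ge VU(r)-\overline W(q)$. Take expectations, and then the supremum over feasible policies. ∎

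### C. Stability and Utility Optimality

Write $\overline U(T)=\frac1T\sum_{t<T}\mathbb E\,U(A(t))$. The following is Theorem 1 of [1], with explicit constants at every horizon.

> **Theorem 1.** Under UMW+, for all $V>0$ and $T\ge1$:
>
> (a) For every sequence of link states, $\|\tilde Q(T)\|^2\le(B+2VU_{\max})\,T$. In particular, the virtual queues are rate stable.
>
> (b) If the link states are i.i.d. over slots, then
> $$\mathbb E\,U\Big(\frac1T\sum_{t<T}A(t)\Big)\ \ge\ \overline U(T)\ \ge\ U^*-\frac B{2V}.$$

*Proof.* Since $\|a(t)-s(t)\|^2\le B$, equation (1) gives
$$\|\tilde Q(t+1)\|^2\le\|\tilde Q(t)\|^2+2\langle\tilde Q(t),a(t)-s(t)\rangle+B.$$
By the definition of the policy,
$$\langle\tilde Q(t),a(t)\rangle=VU(A(t))-G(\tilde Q(t)),\qquad\langle\tilde Q(t),s(t)\rangle=W(\tilde Q(t),\sigma(t)).\tag{2}$$
Summing over $t<T$ yields, on every sample path,
$$\frac12\|\tilde Q(T)\|^2+\sum_{t<T}\Big[G(\tilde Q(t))+W(\tilde Q(t),\sigma(t))\Big]\le\frac{BT}2+V\sum_{t<T}U(A(t)).\tag{3}$$

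(a) Discard the brackets, which are nonnegative, and use $U(A(t))\le U_{\max}$.

(b) Discard the first term instead. Since $\sigma(t)$ is independent of $\tilde Q(t)$, each bracket has mean $\mathbb E[G(\tilde Q(t))+\overline W(\tilde Q(t))]$. By Lemma 1 this is at least $VU^*$. Dividing by $VT$ gives the second inequality, and the first is Jensen's. ∎

## IV. Analysis of the Physical Network

The physical network uses the same admissions, routes and activations as the virtual one. The *depth* of a link in a route is its position counted from the source, so links leaving the source have depth 1. Traffic is forwarded by the Extended Nearest-to-Origin (ENTO) rule [2, Def. 2]. Under this rule, link $e$ sends as much waiting traffic as $s_e(t)$ allows, and gives priority to traffic in whose route $e$ has smaller depth.

### A. Comparison with the Virtual Queues

> **Lemma 2.** Take any admissions, routes and activations, define $\tilde Q$ by (1), and forward by ENTO. Then $\sum_eQ_e(T)$ and the amount admitted but not delivered before slot $T$ are both at most $nm^nM$, where $M=\alpha+\max_{t\le T}\|\tilde Q(t)\|$.

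*Proof.* Let $P_{e,h}(t)$ be the amount of traffic admitted before slot $t$ whose route contains $e$ at depth at most $h$, and which has not crossed $e$ before slot $t$. This traffic may be waiting at $e$ or may still be upstream. Put $X_h=\max_{t\le T}\sum_eP_{e,h}(t)$, so that $X_0=0$. We claim that for $h\ge1$ and $t\le T$,
$$P_{e,h}(t)\le\tilde Q_e(t)+\alpha+X_{h-1}.\tag{4}$$
This holds at $t=0$. Assume it at some $t<T$, and consider how much traffic of depth at most $h$ link $e$ sends in slot $t$.

- *It sends the full amount $s_e(t)$.* Then $P_{e,h}(t+1)-P_{e,h}(t)\le a_e(t)-s_e(t)\le\tilde Q_e(t+1)-\tilde Q_e(t)$, so (4) persists.
- *It sends less.* By the priority rule, it has sent all such traffic that was waiting at $e$. Whatever is counted in $P_{e,h}(t+1)$ was therefore admitted in slot $t$, or had not crossed the preceding link of its route before slot $t$. That link has depth at most $h-1$. Hence $P_{e,h}(t+1)\le\alpha+X_{h-1}$.

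This proves (4). Summing over $e$ gives $X_h\le m(M+X_{h-1})$, and so $X_n\le nm^nM$. Every depth is less than $n$, so both quantities in the lemma are at most $X_n$. ∎

### B. Stability of the Physical Queues

> **Theorem 2.** Under UMW+, $\sum_eQ_e(T)=O(\sqrt T)$ uniformly over all sequences of link states, so the physical queues are rate stable. The utility achieved is at least $\liminf_T\overline U(T)$. For i.i.d. link states it is therefore at least $U^*-B/(2V)$.

*Proof.* Theorem 1(a) gives $M=O(\sqrt T)$ in Lemma 2, which proves the first claim. It also shows that $R(T)/T$ and $\frac1T\sum_{t<T}A(t)$ differ by $O(T^{-1/2})$, uniformly over sample paths. The second claim follows from the uniform continuity of $U$ on $[0,A_{\max}]^{\mathcal K}$ and Jensen's inequality. The third follows from Theorem 1(b). ∎

This establishes the stability claims of [1] for all link states, and the utility claim in the case that the proof in [1] covers.

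## V. Link States with Memory

Independence was used only once, to replace $W$ by $\overline W$ in (3). We now examine what holds without it. Let
$$Z_\omega(t,T)=\sum_{t\le\tau<T}\big(\nu(\omega)-\mathbf 1\{\sigma(\tau)=\omega\}\big)$$
be the shortfall of visits to state $\omega$. We measure the memory of the process by
$$\kappa=\sup_{1\le t<T}\ \sum_\omega\mathbb E\,\Big|\,\mathbb E\big[Z_\omega(t,T)\,\big|\,\sigma(0),\dots,\sigma(t-1)\big]\Big| .$$

For i.i.d. states, $\kappa=0$. For an irreducible finite-state Markov chain, or any function of one, $\kappa<\infty$. Indeed, let $H$ be the transition matrix, and let $H_*$ have the stationary law in every row. Then $\sum_{j=1}^N(H^j-H_*)=(H-H^{N+1})(I-H+H_*)^{-1}$, which is bounded in $N$.

> **Theorem 3.** Let the link states be stationary and ergodic, and let $U_V$ be the utility achieved by UMW+.
>
> (a) If $\kappa<\infty$, then $U_V\ge U^*-(\tfrac12+\kappa)B/V$ for every $V>0$.
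>
> (b) In all cases, $\liminf_{V\to\infty}U_V\ge U^*$.
>
> (c) There is a two-link network, with one unicast class, utility $\log(1+x)$ and stationary ergodic link states, in which $U_V\le U^*-1/(50\sqrt V)$ for every $V\ge1$.

*Proof of (a).* By (3) and Lemma 1,
$$VT\big(U^*-\overline U(T)\big)\le\frac{BT}2+\mathbb E\sum_{t<T}\Big[\overline W(\tilde Q(t))-W(\tilde Q(t),\sigma(t))\Big].\tag{5}$$
The definitions of $W$ and $B$, together with (1), give
$$|W(q,\omega)-W(q',\omega)|\le\sqrt B\,\|q-q'\|,\qquad\|\tilde Q(t+1)-\tilde Q(t)\|\le\sqrt B.\tag{6}$$
Thus $\Delta_\omega(t)=W(\tilde Q(t),\omega)-W(\tilde Q(t-1),\omega)$ satisfies $|\Delta_\omega(t)|\le B$, and it is determined by $\sigma(0),\dots,\sigma(t-1)$. Since $W(0,\omega)=0$, summation by parts turns the sum in (5) into
$$\sum_{t=1}^{T-1}\sum_\omega\Delta_\omega(t)\,Z_\omega(t,T).$$
Conditioning the $t$-th term on $\sigma(0),\dots,\sigma(t-1)$ shows that its mean is at most $B\kappa$. Divide (5) by $VT$ and apply Theorem 2. ∎

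Parts (b) and (c) are proved in the Appendix.

For Markov states, the rate $O(1/V)$ is due to Huang and Neely [6], who use renewal cycles and a slackness assumption. The summation by parts used above is familiar from stochastic approximation [15]. Neely [14] treats states with decaying memory, and cautions that a similar $O(1/V)$ claim for "ergodic" states should be read as a claim about finite Markov chains. Part (c) shows that some such restriction is necessary.

## VI. Conclusion

The guarantees of UMW+ follow from the toll bound of Lemma 1, the telescoped inequality (3), and the comparison (4). Stability of the virtual and physical queues is a deterministic property of the policy. The law of the link states affects only the utility gap. That gap always vanishes as $V\to\infty$, and it is $O(1/V)$ when the memory $\kappa$ is finite.

## References

[1] A. Sinha and E. Modiano, "Network utility maximization with heterogeneous traffic flows," arXiv:1803.00081, 2018.

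[2] A. Sinha and E. Modiano, "Optimal control for generalized network-flow problems," arXiv:1611.08641, 2016.

[3] F. P. Kelly, A. Maulloo and D. Tan, "Rate control for communication networks: shadow prices, proportional fairness and stability," *J. Oper. Res. Soc.*, vol. 49, 1998.

[4] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Automat. Control*, vol. 37, 1992.

[5] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[6] L. Huang and M. J. Neely, "Max-Weight achieves the exact $[O(1/V),O(V)]$ utility-delay tradeoff under Markov dynamics," arXiv:1008.0200, 2010.

[7] M. J. Neely, "Queue stability and probability 1 convergence via Lyapunov optimization," arXiv:1008.3519, 2010.

[8] D. Gamarnik, "Stability of adaptive and nonadaptive packet routing policies in adversarial queueing networks," *SIAM J. Comput.*, vol. 32, 2003.

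[9] A. Ribeiro, "Ergodic stochastic optimization algorithms for wireless communication and networking," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[10] M. Iri, "On an extension of the maximum-flow minimum-cut theorem to multicommodity flows," *J. Oper. Res. Soc. Japan*, vol. 13, 1971.

[11] K. Onaga and O. Kakusho, "On feasibility conditions of multicommodity flows in networks," *IEEE Trans. Circuit Theory*, vol. 18, 1971.

[12] M. J. Neely, "Universal scheduling for networks with arbitrary traffic, channels, and mobility," arXiv:1001.0960, 2010.

[13] Q. Liang and E. Modiano, "Network utility maximization in adversarial environments," arXiv:1712.08672, 2017.

[14] M. J. Neely, "Stability and capacity regions for discrete time queueing networks," arXiv:1003.3396, 2010.

[15] A. Benveniste, M. Métivier and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

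[16] P. J. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, vol. 35, 1964.

## Appendix

### A. Proof of Theorem 3(b)

We replace the quadratic by Huber's function [16], whose gradient is bounded. We then freeze the gradient over blocks of slots, as in multi-slot drift arguments [14].

Let $\mathbf 1_e$ be the unit vector of link $e$, and call $e$ *live* if $\overline W(\mathbf 1_e)>0$. Almost surely, the other links contribute nothing to $W(\cdot,\sigma(t))$ or to $s(t)$, and they contribute nothing to $\overline W$. Since $\overline W(q)\ge q_e\overline W(\mathbf 1_e)$, there is a $\delta>0$, independent of $V$, such that $\overline W(q)\ge\delta\|q\|$ for all $q\ge0$ supported on live links.

Let $q(t)$ be $\tilde Q(t)$ with its non-live coordinates set to zero. Let $p(t)$ be the projection of $q(t)$ onto the ball of radius $\rho=VU^*/\delta$ about the origin. Then
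$$\langle p(t),s(t)\rangle=W(p(t),\sigma(t)),\qquad\langle p(t),a(t)\rangle\le VU(A(t))-VU^*+\overline W(p(t)).\tag{7}$$
The equality follows from (2), because $p(t)$ is a nonnegative multiple of $q(t)$. For the inequality, (2) gives $\langle p(t),a(t)\rangle\le VU(A(t))-G(\tilde Q(t))$, so it suffices to show that $G(\tilde Q(t))+\overline W(p(t))\ge VU^*$. If $p(t)=q(t)$, this is Lemma 1. Otherwise $\overline W(p(t))\ge\delta\rho=VU^*$.

Define $\Phi(z)=\|z\|^2/2$ for $\|z\|\le\rho$, and $\Phi(z)=\rho\|z\|-\rho^2/2$ otherwise. This function is nonnegative and nondecreasing in $\|z\|$. Its gradient is the projection onto the ball, which is 1-Lipschitz. Hence
$$\Phi(q(t+1))\le\Phi(q(t))+\langle p(t),a(t)-s(t)\rangle+B/2.$$
Summing and using (7), we obtain (5) with $p(t)$ in place of $\tilde Q(t)$.

Cut that sum into blocks of $N$ slots, and consider a block starting at $t_0$. By (6) and the 1-Lipschitz property of the projection, replacing $p(t)$ by $p(t_0)$ changes the $t$-th term by at most $2B(t-t_0)$. The total change is at most $BN(N-1)$. After the replacement, the block sums to $\sum_\omega W(p(t_0),\omega)\,Z_\omega(t_0,t_0+N)$. By stationarity, its mean is at most $\rho\sqrt B\,N\eta_N$, where
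$$\eta_N=\frac1N\sum_\omega\mathbb E\,|Z_\omega(0,N)|.$$
A final incomplete block contributes at most $N\rho\sqrt B$. Letting $T\to\infty$ and applying Theorem 2 gives
$$U^*-U_V\le\frac{BN}V+\frac{\sqrt B\,U^*}{\delta}\,\eta_N .$$
The ergodic theorem gives $\eta_N\to0$, so taking $N=\lceil\sqrt V\rceil$ completes the proof. ∎

### B. Proof of Theorem 3(c)

*The network.* One class uses a path of two links that do not interfere, with $c_1=2$, $c_2=1$, $A_{\max}=3$ and $U(x)=\log(1+x)$. Link 2 is always ON. Link 1 alternates between ON and OFF periods, whose lengths are independent copies of an integer $L$ with $\mathbb P(L\ge\ell)=\ell^{-3/2}$ for $\ell\ge1$. Note that $\zeta=\mathbb EL<3$.

The state $i$ of link 1 and the number $\ell$ of slots left in its current period form an irreducible Markov chain, with stationary probabilities $\ell^{-3/2}/(2\zeta)$. Start the chain in this law. Then $\sigma(t)$ is stationary and ergodic, and link 1 is ON with probability $1/2$. It is OFF throughout a given block of $N$ slots with probability
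$$\theta_N=\sum_{\ell\ge N}\frac{\ell^{-3/2}}{2\zeta}\ge\frac1{3\sqrt N}.$$

*The optimum.* Admit one unit per slot, always activate both links, and forward by ENTO. Then $\tilde Q_2=0$ and $\tilde Q_1(T)=Y(T)-\min_{t\le T}Y(t)$, where $Y(T)=\sum_{t<T}(1-2\sigma_1(t))=o(T)$ almost surely. By Lemma 2 this policy is feasible with $r=1$. Hence $U^*\ge\log2$.

*The UMW+ policy.* Since $U'(0)=1$, UMW+ admits nothing when $\tilde Q_1+\tilde Q_2\ge V$. Both virtual queues therefore stay at most $K=V+3$. Let
$$d(t)=\tilde Q_2(t)+A(t)-\tilde Q_2(t+1)\le1$$
be the virtual service used on link 2, and cut time into blocks of $N=\lceil4K\rceil$ slots.

If link 1 is OFF throughout a block, everything admitted in that block accumulates in $\tilde Q_1$, so at most $K$ is admitted. The sum of $d(t)$ over such a block is then at most $2K\le N/2$. Over any other block it is at most $N$. Since $R(T)\le\sum_{t<T}A(t)\le K+\sum_{t<T}d(t)$, we get
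$$\limsup_T\frac{\mathbb E\,R(T)}T\le\limsup_T\frac1T\sum_{t<T}\mathbb E\,A(t)\le1-\frac{\theta_N}2 .$$
By Jensen's inequality, $U_V\le\log(2-\theta_N/2)\le U^*-\theta_N/4$. The same bound holds if utility is measured on admitted traffic, as in [1]. For $V\ge1$ we have $N\le17V$, and so $\theta_N/4\ge1/(12\sqrt{17V})\ge1/(50\sqrt V)$. ∎
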